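# The Price of a Rank Constraint in Sublinear-Time Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite program with $m$ constraints of bounded Frobenius norm on $n\times n$ matrices can be approximated without reading most of its input. We ask what happens when the solution must have rank at most $k$. The answer is governed by the threshold $k^*=\min\{(\epsilon^{-2}\log m)^{1/3},\epsilon^{-2}\}$, where $\epsilon$ is the additive error and $m,n\ge\epsilon^{-2}$. Every instance has an $\epsilon$-approximate solution of rank $O(k^*)$, and one can be found in sublinear time. This improves the rank $\tilde O(\epsilon^{-2})$ of earlier solvers to $\tilde O(\epsilon^{-2/3})$ and is optimal up to a constant factor. Below the threshold we give an algorithm with running time $2^{O(k/\epsilon^2)}(m+n^2)$, and we prove that the number of entries one must read is of order $\min\{mn^2,\,2^{\Theta(k/\epsilon^2)}(m+n^2)\}$. Thus sublinear time is possible at small and at large ranks, and impossible in between. We also give an algorithm with a better dependence on $\epsilon$ for learning a low-dimensional distance metric.

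## 1 Introduction

Semidefinite programs (SDPs) often stand in for problems with a rank constraint. A system of quadratic inequalities is an SDP whose solution must have rank one. In distance metric learning, the rank of the learned matrix is the dimension of the space into which the data is mapped. Even when rank is not part of the problem, it determines the cost of storing and applying the solution.

Garber and Hazan [1] showed that an SDP with bounded trace and Frobenius-bounded constraints can be solved to additive error $\epsilon$ in time $\tilde O(m+n^2)\cdot\mathrm{poly}(1/\epsilon)$, although the input has $mn^2$ entries. Their method relies on convexity twice: it uses minimax duality, and it averages its iterates. Neither step is available under a rank constraint. For which ranks does sublinear time survive?

In this work we answer this question up to constant factors in the rank. Let $m,n\ge\epsilon^{-2}$ and put

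$$k^*=\min\left\{\left(\frac{\log m}{\epsilon^2}\right)^{1/3},\ \frac1{\epsilon^2}\right\},\qquad N=\min\{m,n^2\}.$$

There are three regimes, with absolute constants $c,C>0$.

| Rank | Cost of an $\epsilon$-optimal solution of rank at most $k$ |
|---|---|
| $k\le c\min\{\epsilon^2\log N,\ k^*\}$ | $2^{\Theta(k/\epsilon^2)}(m+n^2)$ time and entries |
| $C\epsilon^2\log N\le k\le ck^*$ | $\Theta(mn^2)$ entries |
| $k\ge Ck^*$ | at most $(m+n^2)\,\mathrm{poly}(1/\epsilon,\log mn)$ time |

In the last regime the rank constraint lowers the optimum by at most $\epsilon$. For $k\le ck^*$ it can lower it by more. The lower bounds are unconditional.

### 1.1 Related Work

The solver of [1] builds on Clarkson, Hazan and Woodruff [4] and was refined in [2, 3]. The version in [2] returns a solution of rank $\tilde O(\epsilon^{-2})$, as does the rank-one sketch of Carmon et al. [5]. Brandão et al. [6] recently obtained sublinear time for sparse SDPs. All of these works treat the convex problem. We take $\ell_2$-sampling and clipping from [1, 4], and the device of hiding one entry in a hard instance from [3, 4].

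A feasible SDP has an exact solution of rank $O(\sqrt m)$ [7, 8]. For positive semidefinite constraints, random projection gives rank $O(\epsilon^{-2}\log m)$ with the stronger guarantee of multiplicative error [9]. Jain [10] recently proved the sharp Johnson–Lindenstrauss bound through this formulation. For a single smooth objective the optimal rank is $\Theta(1/\epsilon)$ [11, 12]. Our rounding keeps the top eigenvectors and sketches the rest, an idea used for trace estimation in Hutch++ [13] and for embeddings in [14]. To our knowledge, neither the bound $k^*$ nor its optimality was known.

Among nonconvex problems, Karnin et al. [15] find a hyperplane at distance $\theta$ from $m$ points in time $m^{O(1/\theta^2)}$. Shi and Wu [16] optimize one Frobenius-bounded positive semidefinite objective over product states in time $2^{\tilde O(1/\epsilon^2)}\mathrm{poly}(n)$. Levi and Yoshida [17] estimate the minimum of one quadratic function in sublinear time. Our low-rank algorithm works on a factor of the solution, as in [18]. It repeatedly guesses a step towards the unknown optimum, as is done for clustering in [19] and for halfspaces in [20].

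## 2 Preliminaries

We write $A\circ X=\sum_{j,l}A(j,l)X(j,l)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the operator norm. A Gaussian matrix has independent standard normal entries. The logarithm $\log$ is to base two, and $0<\epsilon\le1/2$.

An instance consists of symmetric matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$ with $\|A_i\|\le1$, and offsets $b_i\in[-1,1]$. Define

$$\mathrm{val}(X)=\min_{i\in[m]}(A_i\circ X-b_i),\qquad \mathcal K_k=\{X\succeq0:\ \mathrm{Tr}\,X\le1,\ \mathrm{rank}\,X\le k\}.$$

We study the problem

$$\sigma_k=\max_{X\in\mathcal K_k}\mathrm{val}(X).\tag{1}$$

An $\epsilon$-approximation to (1) is a matrix $X\in\mathcal K_k$ with $\mathrm{val}(X)\ge\sigma_k-\epsilon$. The convex case is $\mathcal K=\mathcal K_n$, with optimum $\sigma=\sigma_n$. Offsets appear in [2] but not in [1]. Our results hold with or without them (Remark 5.3).

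Reading an entry, an arithmetic operation and drawing a random number each take unit time. We ignore numerical precision in spectral decompositions and scalar root finding.

We use the convex solver as a black box.

**Theorem 2.1** ([1, 2]). *In time $(m+n^2)\,\mathrm{poly}(1/\epsilon,\log mn)$ one can compute a matrix $V$ with $\mathrm{poly}(1/\epsilon,\log mn)$ columns such that $VV^\top\in\mathcal K$ and, with probability at least $1/2$, $\mathrm{val}(VV^\top)\ge\sigma-\epsilon$.*

We also use the following known facts. Nets are subsets of the sets they cover.

* **(F1)** Given $m$ distributions on $[0,1]$, median elimination finds, with probability $1-\delta$, one whose mean is within $\xi$ of the smallest. It uses $O(m\xi^{-2}\log(1/\delta))$ samples and time [21].
* **(F2)** If $G$ is an $n\times h$ Gaussian matrix, then $\mathbb E\|SG\|_{op}\le\|S\|+\sqrt h\,\|S\|_{op}$ [22, Proposition 10.1]. If $f$ is $\Lambda$-Lipschitz, then $\Pr[|f(G)-\mathbb Ef(G)|>u\Lambda]\le2e^{-u^2/2}$.
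* **(F3)** The unit ball of $\mathbb R^D$ has a $\delta$-net of size at most $(3/\delta)^D$, and the unit sphere has a $\frac12$-net of size at most $5^D$. The $d\times d$ matrices of unit norm and rank at most $k$ have a $\delta$-net of size at most $(9/\delta)^{(2d+1)k}$ [23, Lemma 3.1].
* **(F4)** There is an absolute constant $0<\alpha\le1$ such that, for $1\le r\le s/2$, there are $2^{rs}$ orthogonal projections of rank $r$ on $\mathbb R^s$ with pairwise distances at least $\alpha\sqrt r$. This follows from the lower bound $(c_0/u)^{r(s-r)}$ on the covering number of these projections at scale $u\sqrt r$ [24, 25], with $u=c_0/4$.

## 3 Algorithms for Rank-Constrained SDP

The first algorithm is meant for small $k$. It keeps a factor $U\in\mathbb R^{n\times k}$ with $\|U\|\le1$. At each step a sampling procedure Select (Lemma 4.1) returns a nearly worst constraint $i$ for $UU^\top$ and an estimate $w$ of $\mathrm{val}(UU^\top)$.

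The gradient of this constraint need not point towards the optimum, and at $U=0$ it vanishes. We therefore move in the random direction $A_iG$. Because $\|A_i\|\le1$, the length of this direction does not grow with $n$, and the move makes progress with constant probability.

---

**Algorithm 1** LowRankWalk

1. Let $T\leftarrow\lfloor2048k/\epsilon^2\rfloor+1$ and $\eta\leftarrow\epsilon/(256k)$.
2. **repeat** $3\cdot8^T$ times
3. &emsp; $U_0\leftarrow0_{n\times k}$.
4. &emsp; **for** $t=0$ to $T-1$ **do**
5. &emsp;&emsp; $(i,w)\leftarrow\mathrm{Select}(U_tU_t^\top)$. Record $(U_t,w)$.
6. &emsp;&emsp; $Y\leftarrow U_t+\eta A_iG$, where $G$ is a fresh $n\times k$ Gaussian matrix.
7. &emsp;&emsp; $U_{t+1}\leftarrow Y/\max\{1,\|Y\|\}$.
8. **return** $UU^\top$ for the recorded pair $(U,w)$ with the largest $w$.

---

**Theorem 3.1.** *For all $k,m,n$, Algorithm 1 returns an $\epsilon$-approximation to (1) with probability at least $2/3$, in time $2^{O(k/\epsilon^2)}(m+n^2)$.*

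For large $k$ we solve the convex problem and round its solution. The rounding reads no entry of the input.

---

**Algorithm 2** Round

1. Input: $X\in\mathcal K$ and an integer $h\ge1$.
2. Write $X=H+R$, where $H$ is the part of $X$ on its top $h$ eigenvectors. If $R=0$, return $H$.
3. $W\leftarrow R^{1/2}G/\sqrt h$, where $G$ is an $n\times h$ Gaussian matrix.
4. **return** $X'=H+\theta WW^\top$, where $\theta=\min\{1,\mathrm{Tr}(R)/\|W\|^2\}$.

---

**Theorem 3.2.** *There is an absolute constant $C$ such that, if $m\ge2$ and $k\ge Ck^*$, then $\sigma_k\ge\sigma-\epsilon$. Moreover, a matrix $X\in\mathcal K_k$ with $\mathrm{val}(X)\ge\sigma-\epsilon$ can be found with probability at least $2/3$ in time $(m+n^2)\,\mathrm{poly}(1/\epsilon,\log mn)$.*

The next theorem shows that both the exponent $k/\epsilon^2$ and the threshold $k^*$ are optimal.

**Theorem 3.3.** *There are absolute constants $c,\epsilon_0>0$ such that the following hold whenever $\epsilon\le\epsilon_0$, $m,n\ge\epsilon^{-2}$ and $1\le k\le ck^*$.*

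*(i) Some instance has $\sigma_k<\sigma-\epsilon$.*

*(ii) Every algorithm that returns an $\epsilon$-approximation to (1) with probability at least $2/3$ reads, in the worst case,*

$$\Omega\left((m+n^2)\cdot\min\{m,\ n^2,\ 2^{ck/\epsilon^2}\}\right)\ \text{entries.}$$

Since $(m+n^2)\min\{m,n^2\}=\Theta(mn^2)$, these three theorems give the table in the introduction.

## 4 Analysis

We start with the procedure Select.

**Lemma 4.1.** *Suppose that for each $i\in[m]$ we can draw, in constant time, independent samples with mean $\mu_i$ and second moment at most $\nu$, where $\nu\ge1$. Let $\mu=\min_i\mu_i$. In time $O(m\nu^2\epsilon^{-4}\log(1/\delta))$ we can find, with probability $1-\delta$, a pair $(i,w)$ with $\mu_i\le\mu+\epsilon/8$ and $|w-\mu|\le\epsilon/8$.*

*Proof.* Clip each sample $z$ to $[-B,B]$, where $B=64\nu/\epsilon$. This changes $z$ by at most $z^2/B$, so it changes each mean by at most $\epsilon/64$. By (F1), after rescaling, we find $i$ whose clipped mean is within $\epsilon/64$ of the smallest. Then $\mu_i\le\mu+3\epsilon/64$. By Hoeffding's inequality, an average $w$ of $O(B^2\epsilon^{-2}\log(1/\delta))$ further clipped samples satisfies $|w-\mu_i|\le2\epsilon/64$. $\square$

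Given $X\in\mathcal K$, draw $(j,l)$ with probability $X(j,l)^2/\|X\|^2$ and use the sample $A_i(j,l)\|X\|^2/X(j,l)-b_i$. If $X=0$, use $-b_i$. The mean is $A_i\circ X-b_i$ and the second moment is at most $4$. After building an alias table in time $O(n^2)$, each sample takes constant time.

The next lemma turns a chance of progress at each step into a chance of success.

**Lemma 4.2.** *Let $U_0,U_1,\dots$ be a random process with $U_0$ fixed. Call some states good, and let $\Phi\ge0$ be a function of the state. Suppose that whenever $U_t$ is not good, there is a number $\gamma\ge\gamma_0>0$, determined by the past, such that*

$$\Pr[\Phi(U_{t+1})\le\Phi(U_t)-\gamma\mid\text{past}]\ge e^{-\kappa\gamma}.$$

*If $\Phi(U_0)<T\gamma_0$, then with probability at least $e^{-\kappa\Phi(U_0)}$ one of $U_0,\dots,U_{T-1}$ is good.*

*Proof.* Use induction on $T$. If $U_0$ is good there is nothing to prove. Otherwise $\Phi(U_0)\ge\gamma\ge\gamma_0$, so $T\ge2$. With probability at least $e^{-\kappa\gamma}$ we have $\Phi(U_1)\le\Phi(U_0)-\gamma<(T-1)\gamma_0$. In that case the rest of the process succeeds with probability at least $e^{-\kappa(\Phi(U_0)-\gamma)}$. $\square$

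*Proof of Theorem 3.1.* Run Select with $\delta=1/(30T8^T)$. With probability at least $0.9$ no call errs. It therefore suffices to analyze the process in which every wrong answer is replaced by a correct one, and to add $0.1$ to its failure probability.

Let $U_*U_*^\top$ be optimal for (1), with $U_*\in\mathbb R^{n\times k}$ and $\|U_*\|\le1$. Call $U$ good if $\mathrm{val}(UU^\top)\ge\sigma_k-\epsilon/2$, and put $\Phi(U)=\|U_*-U\|^2$.

Suppose that $U=U_t$ is not good, and let $Z=U_*-U$. The selected constraint has value less than $\sigma_k-3\epsilon/8$ at $UU^\top$ and at least $\sigma_k$ at the optimum. As $A_i$ is symmetric,

$$\frac\epsilon4\le A_i\circ(U_*U_*^\top-UU^\top)=(A_iZ)\circ(U_*+U)\le2\|A_iZ\|.\tag{2}$$

Line 7 projects onto a convex set containing $U_*$, so

$$\Phi(U_{t+1})\le\Phi(U)-2\eta\,(A_iZ)\circ G+\eta^2\|A_iG\|^2.$$

By (2), $(A_iZ)\circ G$ is a centered normal variable with standard deviation at least $\epsilon/8$. It exceeds $\epsilon/8$ with probability at least $0.158$. Also $\mathbb E\|A_iG\|^2\le k$, so $\|A_iG\|^2>32k$ with probability at most $1/32$. Hence, with probability at least $1/8$, $\Phi$ drops by at least

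$$\frac{\eta\epsilon}4-32k\eta^2=\frac{\epsilon^2}{2048k}=:\gamma_0.$$

We have $\Phi(0)\le1<T\gamma_0$. By Lemma 4.2 with $\kappa=(\ln8)/\gamma_0$, each repetition records a good point with probability at least $8^{-T}$. Some repetition does so with probability at least $1-e^{-3}$. All estimates $w$ are accurate to $\epsilon/8$, so the output then has value at least $\sigma_k-3\epsilon/4$.

There are $3T8^T$ steps, and each takes time $O(n^2k+mT\epsilon^{-4})$. $\square$

We now turn to the rounding. The usual tail bound for Gaussian quadratic forms would leave an extra error term $h^{-2}\log m$. We avoid it by using one event, common to all constraints, on which the forms are Lipschitz.

**Lemma 4.3.** *Algorithm 2 returns $X'\in\mathcal K_{2h}$. For $m\ge2$, with probability at least $0.9$,*

$$\max_i|A_i\circ(X'-X)|=O\big(h^{-3/2}\sqrt{\log m}\big).$$

*Moreover, $\|X-H\|\le h^{-1/2}$.*

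*Proof.* The rank and trace bounds hold by construction. Let $\tau=\mathrm{Tr}\,R$, which we may assume is positive. Since $\mathrm{Tr}\,X\le1$, we have $\|R\|_{op}\le1/h$ and $\|R\|^2\le\tau/h$. This proves the last claim.

By (F2), $\mathbb E\|R^{1/2}G\|_{op}\le2$. So the set $\mathcal G=\{G:\|W\|_{op}\le100/\sqrt h\}$ has probability at least $0.98$. Let $f_i(G)=A_i\circ WW^\top$. For $G_1,G_2\in\mathcal G$,

$$|f_i(G_1)-f_i(G_2)|=\big|(A_i(W_1+W_2))\circ(W_1-W_2)\big|\le\frac{200}{\sqrt h}\cdot\frac{\|G_1-G_2\|}h.$$

Thus $f_i$ is $\Lambda$-Lipschitz on $\mathcal G$, with $\Lambda=200h^{-3/2}$. Let $\tilde f_i$ be a $\Lambda$-Lipschitz function on the whole space that agrees with $f_i$ on $\mathcal G$.

The variable $f_i$ has mean $A_i\circ R$ and variance $\frac2h\|R^{1/2}A_iR^{1/2}\|^2\le2h^{-3}$. The three events

$$G\in\mathcal G,\qquad|f_i-A_i\circ R|\le\Lambda,\qquad|\tilde f_i-\mathbb E\tilde f_i|\le2\Lambda$$

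have probabilities at least $0.98$, $0.99$ and $0.72$, so they intersect. Hence $|\mathbb E\tilde f_i-A_i\circ R|\le3\Lambda$. By (F2) and a union bound, with probability at least $0.96$ we have $G\in\mathcal G$ and

$$|A_i\circ(WW^\top-R)|\le\big(3+\sqrt{2\ln(100m)}\big)\Lambda\quad\text{for all }i.$$

It remains to account for $\theta$. The variable $\|W\|^2$ has mean $\tau$ and variance $2\|R\|^2/h\le2\tau/h^2$. So $\|W\|^2-\tau\le10\sqrt\tau/h$ with probability at least $0.98$. If $\theta<1$, then $\|W\|\ge\sqrt\tau$, and on these events

$$(1-\theta)\,|A_i\circ WW^\top|\le\frac{\|W\|^2-\tau}{\|W\|^2}\,\|W\|\,\|W\|_{op}\le\frac{10}h\cdot\frac{100}{\sqrt h}=5\Lambda.\qquad\square$$

*Proof of Theorem 3.2.* If $k^*=\epsilon^{-2}$, replace $X$ by $H$ with $h=k$. Otherwise apply Algorithm 2 with $h=\lfloor k/2\rfloor$. For large $C$, Lemma 4.3 shows that with probability at least $0.9$ this maps a given $X\in\mathcal K$ into $\mathcal K_k$ and lowers its value by at most $\epsilon/2$. Taking $X$ optimal gives $\sigma_k\ge\sigma-\epsilon$.

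For the algorithm, run the solver of Theorem 2.1 six times with accuracy $\epsilon/4$. Keep the output with the largest estimate from Select, run with $\delta=1/100$. With probability at least $0.9$ its value is at least $\sigma-\epsilon/2$. Now round it. Its eigenvectors are obtained from the small matrix $V^\top V$, so rounding takes time $n\,\mathrm{poly}(1/\epsilon,\log mn)$. $\square$

## 5 Lower Bound

We first construct a small set of linear tests which force any matrix of rank at most $k$ to be close to one of many well-separated candidates. We then exclude each candidate by a constraint of its own, and hide one entry that lets one candidate back in. An algorithm has to search for this entry separately for each candidate.

Let $\beta=\alpha^2/4$, with $\alpha$ from (F4).

**Lemma 5.1.** *Let $k,L,\ell$ be positive integers and let $0<\delta\le1/20$. There exist*

* *a dimension $d$ with $k\le d\le4\max\{k,L/k\}$,*
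* *matrices $Q_1,\dots,Q_{2^L}\in\mathbb R^{d\times d}$, each $k^{-1/2}$ times an orthogonal projection of rank $k$, with $Q_a\circ Q_{a'}\le1-\beta$ for $a\ne a'$,*
* *a set $\mathcal B$ of at most $(9/\delta)^{17L}+4k^25^\ell+1$ symmetric matrices of norm at most $1$,*

*with the following property. Put $\psi(B)=\max_aB\circ Q_a$ and $\zeta=\delta\min\{\sqrt{k/d},\ \sqrt\ell/k\}$. If $Y\succeq0$ has rank at most $k$ and*

$$B\circ Y\le\psi(B)+\zeta\quad\text{for all }B\in\mathcal B,\tag{3}$$

*then $Q_a\circ Y\ge1-19\delta$ for some $a$.*

*Proof.* We construct projections $P_a$ of rank $k$ with $\|P_a-P_{a'}\|^2\ge\alpha^2k/2$. Then the unit-norm matrices $Q_a=P_a/\sqrt k$ have the stated inner products.

We always put $-I/\sqrt d$ in $\mathcal B$. For this matrix, (3) gives $\mathrm{Tr}\,Y\ge\sqrt k-\zeta\sqrt d\ge(1-\delta)\sqrt k$. Since $Y$ has rank at most $k$,

$$\|Y\|\ge\mathrm{Tr}(Y)/\sqrt k\ge1-\delta.\tag{4}$$

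Let $\hat Y=Y/\|Y\|$. We choose the rest of $\mathcal B$ so that (3) implies

$$\|B-\hat Y\|\le8\delta\quad\text{for some }B\in\mathcal B.\tag{5}$$

*Case $L>k^2$.* Let $d=2\lceil L/k\rceil$, so that $2k\le d\le4L/k$. Fact (F4) with $r=k$ and $s=d$ supplies the $P_a$. Add to $\mathcal B$ the symmetric parts of the elements of a $\delta$-net of the unit-norm matrices of rank at most $k$. By (F3) there are at most $(9/\delta)^{12L}$ of them. Since $\hat Y$ is symmetric, (5) holds.

*Case $L\le k^2$.* A net of all matrices of rank $k$ may now be too large, so we first confine $Y$ to a small subspace. Let $r=\lceil\sqrt L\rceil\le k$ and $g=\lfloor k/r\rfloor$, so that $gr\ge k/2$. Take $2^L$ projections $\Pi_a$ from (F4) with $s=2r$, and set

$$P_a=(I_g\otimes\Pi_a)\oplus I_{k-gr}.$$

These have rank $k$ and size $d=k+gr\le2k$, and $\|P_a-P_{a'}\|^2\ge g\alpha^2r\ge\alpha^2k/2$. Their linear span $E$ has dimension at most $4r^2+1\le17L$. Add to $\mathcal B$ a $\delta$-net of the unit ball of $E$.

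Split the orthogonal complement of $E$, within the symmetric matrices, into at most $\lceil4k^2/\ell\rceil$ mutually orthogonal subspaces of dimension at most $\ell$. Add to $\mathcal B$ a $\frac12$-net of the unit sphere of each. This adds at most $4k^25^\ell$ matrices, all with $\psi(B)=0$. By (3), the component of $Y$ in each of these subspaces has norm at most $2\zeta$. Therefore

$$\mathrm{dist}(Y,E)\le2\zeta\big(2k/\sqrt\ell+1\big)\le6\delta.$$

By (4), $\hat Y$ is within $7\delta$ of the unit ball of $E$. This proves (5).

In both cases, take $B$ from (5) and $a$ attaining $\psi(B)$. Then

$$(1-\delta)(1-8\delta)\le B\circ Y\le B\circ Q_a+\delta\le\hat Y\circ Q_a+9\delta.$$

So $\hat Y\circ Q_a\ge1-18\delta$, and (4) gives $Y\circ Q_a\ge1-19\delta$. $\square$

In Lemma 5.1 the tests may far outnumber the candidates. To reverse this we use a constant number $t$ of copies, so that the tests add up while the candidates multiply.

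**Parameters.** Fix an integer constant $t\ge3$ with $17\log(360t/\beta)\le t/2$, and let $\delta=\beta/(40t)$. We then choose $c$ small in terms of $t$ and $\beta$, and finally $\epsilon_0$ small. Assume the hypotheses of Theorem 3.3. Let $L$ be the largest integer such that

$$M:=2^{tL}\le\tfrac1{32}\min\{m,\ n^2,\ 2^{ck/\epsilon^2}\}.$$

Then $M$ is within a constant factor of this minimum. Let $\ell=\lfloor(\log m)/10\rfloor$. Both $L$ and $\ell$ are positive when $\epsilon_0$ is small. Apply Lemma 5.1 and put

$$\rho=\frac1{2t\sqrt k},\qquad\gamma=\frac{\beta\rho}{2t}.$$

We have $k\le c/\epsilon^2$ and $L\le ck/\epsilon^2$, so $d\le4c/\epsilon^2$. We also have $k^3\le c^3\epsilon^{-2}\log m$. Thus $\epsilon\sqrt d$, $\epsilon\sqrt k$ and $\epsilon k^{3/2}/\sqrt\ell$ are all $O(\sqrt c)$. For small $c$ it follows that

$$\epsilon/\rho\le\zeta,\qquad6\epsilon\le\gamma\le1/4,\qquad td\le n/2.\tag{6}$$

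The choice of $t$ gives $(9/\delta)^{17L}\le\sqrt m$. Also $5^\ell\le m^{1/4}$, and $k^2\le(m\log m)^{2/3}$ because $m\ge\epsilon^{-2}$. Hence $t|\mathcal B|\le m/4$ when $\epsilon_0$ is small.

**The base instance.** Let $X_1,\dots,X_t$ be the first $t$ diagonal $d\times d$ blocks of $X$. We describe each constraint by its affine function $A_i\circ X-b_i$. The instance $\mathcal I_0$ consists of the following.

* *Tests.* For each $j\in[t]$ and $B\in\mathcal B$, the function $\rho\,\psi(B)-B\circ X_j$.
* *Exclusions.* For each of the $M$ labels $a=(a_1,\dots,a_t)\in[2^L]^t$, the function
$$s_a(X)=\frac1{2t}\sum_{j=1}^t\big(\rho-Q_{a_j}\circ X_j\big)-\gamma.$$
* *Blanks.* The remaining constraints, at least $m/2$ of them, are identically zero.

Let $\mathcal S$ be the set of unordered pairs of distinct coordinates outside the blocks. By (6), $|\mathcal S|\ge n^2/16$. For $e=\{j,l\}\in\mathcal S$ write $X(e)=X(j,l)$. The symmetric matrix representing $X\mapsto X(e)$ has squared norm $1/2$. The matrix of $s_a$ has squared norm at most $1/4$ and a disjoint support. So $s_a(X)+X(e)$ and $-X(e)$ are also valid constraints.

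**Lemma 5.2.** *(i) For each label $a$ and each $e\in\mathcal S$ there is $X^{a,e}\in\mathcal K_k$ at which all tests are nonnegative, $s_a=-\gamma$, and $s_{a'}\ge0$ for $a'\ne a$. It has $X^{a,e}(e)=1/4$, and $X^{a,e}(e')=0$ for every other $e'\in\mathcal S$.*

*(ii) If $X\succeq0$ has rank at most $k$ and all tests are at least $-\epsilon$ at $X$, then $s_a(X)\le-3\epsilon$ for some $a$.*

*Proof.* (i) Write $\rho Q_{a_j}=U_jU_j^\top$ with $U_j\in\mathbb R^{d\times k}$. Form $U\in\mathbb R^{n\times k}$ by stacking $U_1,\dots,U_t$, setting the two rows indexed by $e$ to $(\frac12,0,\dots,0)$, and setting all other rows to zero. Let $X^{a,e}=UU^\top$. Its trace is $t\rho\sqrt k+\frac12=1$, and its $j$th block is $\rho Q_{a_j}$. So the tests are nonnegative and $s_a=-\gamma$. For $a'\ne a$, every summand of $s_{a'}$ is nonnegative and at least one is at least $\beta\rho$. Hence $s_{a'}\ge0$.

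(ii) Each $X_j/\rho$ is positive semidefinite of rank at most $k$, and satisfies (3) by (6). Lemma 5.1 gives $a_j$ with $Q_{a_j}\circ X_j\ge(1-19\delta)\rho$. For the resulting label,

$$s_a(X)\le19\delta\rho/2-\gamma\le-\gamma/2\le-3\epsilon.\qquad\square$$

*Proof of Theorem 3.3.* (i) By Lemma 5.2(ii), $\mathcal I_0$ has $\sigma_k<-\epsilon$. Fix $e$ and let $\bar X\in\mathcal K$ be the average of $X^{a,e}$ over all labels. The tests are nonnegative at $\bar X$ because they are affine. A random label differs from a fixed one in each position with probability at least $1/2$. So $s_a(\bar X)\ge\beta\rho/4-\gamma\ge0$ for all $a$, and $\sigma\ge0$.

(ii) Suppose that the algorithm always reads at most $q$ entries. We show that $q=\Omega(Mn^2)$ and that $q=\Omega(Mm)$.

*The bound $\Omega(Mn^2)$.* Obtain $\mathcal I_{a,e}$ from $\mathcal I_0$ by replacing $s_a(X)$ with $s_a(X)+X(e)$. The matrix $X^{a,e}$ shows that $\sigma_k\ge0$, so a correct output $X$ has value at least $-\epsilon$. By Lemma 5.2(ii), $a$ is then the unique label with $s_a(X)\le-3\epsilon$, and $X(e)\ge2\epsilon$. Since $\|X\|\le1$, a fixed output is correct for at most $\epsilon^{-2}\le n$ pairs $(a,e)$.

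Fix the random choices of the algorithm so that it succeeds on at least two thirds of the instances $\mathcal I_{a,e}$, and run it on $\mathcal I_0$. Each entry it reads distinguishes $\mathcal I_0$ from at most one $\mathcal I_{a,e}$. On all the other instances it gives the same output as on $\mathcal I_0$. Hence $q+n\ge\frac23M|\mathcal S|$, and $q=\Omega(Mn^2)$.

*The bound $\Omega(Mm)$.* Since $M\le|\mathcal S|$, we can assign distinct pairs $e_a\in\mathcal S$ to the labels. Let $\phi$ be a uniformly random injection from the labels to the blanks. Obtain $\mathcal J_\phi$ from $\mathcal I_0$ as follows: for every $a$, replace $s_a(X)$ by $s_a(X)+X(e_a)$, and replace the blank $\phi(a)$ by $-X(e_a)$. Obtain $\mathcal J_{\phi,a}$ from $\mathcal J_\phi$ by resetting the constraint $\phi(a)$ to zero.

The matrix $X^{a,e_a}$ shows that $\mathcal J_{\phi,a}$ has $\sigma_k\ge0$. A correct output has $X(e_{a'})\le\epsilon$ for all $a'\ne a$, and so Lemma 5.2(ii) forces $X(e_a)\ge2\epsilon$. Thus a fixed output is correct for at most one $a$.

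Run the algorithm on $\mathcal J_\phi$, and let $D_a$ be the event that it reads a nonzero entry of the constraint $\phi(a)$. Outside $D_a$, the run is identical to the run on $\mathcal J_{\phi,a}$ with the same random choices. Summing success probabilities over $a$, and using $M\ge8$, gives

$$\sum_a\Pr[D_a]\ge\tfrac23M-1\ge M/2.$$

Let $q_a$ be the number of original blanks in which the run reads position $e_a$. Condition on the random choices of the algorithm and on $\phi(a')$ for all $a'\ne a$. This fixes $\mathcal J_{\phi,a}$ and the run on it, while $\phi(a)$ is uniform over at least $m/2-M\ge m/4$ blanks. The two runs agree until $D_a$ occurs. So if $D_a$ occurs and $q_a\le m/16$, then $\phi(a)$ is among the first $m/16$ blanks that the fixed run probes at $e_a$. This has probability at most $1/4$. Therefore

$$q\ge\sum_a\mathbb E\,q_a\ge\frac m{16}\sum_a\Big(\Pr[D_a]-\frac14\Big)\ge\frac{Mm}{64}.\qquad\square$$

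**Remark 5.3.** The lower bound does not need offsets. Add a coordinate, and let $x$ be the new diagonal entry. Replace each constraint $A\circ X-b$ by $(A\circ X+(\epsilon-b)x)/3$, and add the constraint $\epsilon x/3$. Given a matrix of nonnegative value, halve it and append a row to its factor so that $x=1/2$. This gives value at least $\epsilon/6$ at the same rank. Conversely, value at least $\epsilon/12$ forces $x\ge1/4$. Then $X/x$ has trace at most $4$ and value at least $-\epsilon$ in the original instance. We used the trace of the output only to count its large entries, so the proof goes through with accuracy $\epsilon/12$.

## 6 Application to Learning Pseudo-Metrics

In the metric learning problem of [1] we are given $m$ pairs of points with differences $v_i\in\mathbb R^n$, where $\|v_i\|\le1$. The label $y_i$ is $1$ for a similar pair and $-1$ for a dissimilar pair. Given a threshold $b\in[0,1]$, we maximize the margin $\min_iy_i(b-v_i^\top Xv_i)$ over $X\succeq0$ with $\|X\|\le1$.

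Requiring rank at most $k$ asks for a linear map $x\mapsto U^\top x$ into $\mathbb R^k$:

$$\max_{U\in\mathcal U}\ \min_{i\in[m]}\ y_i\big(b-\|U^\top v_i\|^2\big),\qquad\mathcal U=\{U\in\mathbb R^{n\times k}:\|UU^\top\|\le1\}.\tag{7}$$

The constraints now have rank one. As a result the gradient can mislead only when a random step makes unusually large progress, and the exponent becomes nearly linear in $1/\epsilon$.

**Theorem 6.1.** *An $\epsilon$-additive approximation to (7) can be found with probability at least $2/3$ in time $2^{O(k^{3/2}\epsilon^{-1}\log(1/\epsilon))}(m+n)$.*

*Proof.* The set $\mathcal U$ is the unit ball of the Schatten $4$-norm, so it is convex. Its elements satisfy $\|U\|_{op}\le1$ and $\|U\|^2\le\sqrt k$. Projecting onto $\mathcal U$ amounts to projecting the singular values onto the $\ell_4$ ball, which takes time $n\,\mathrm{poly}(k)$.

To implement Select for $U\neq0$, draw a column $u$ of $U$ with probability $\|u\|^2/\|U\|^2$. Then draw $j$ and $l$ independently, with probabilities proportional to $u(j)^2$ and $u(l)^2$. The variable

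$$\|U\|^2\,\|u\|^2\,\frac{v_i(j)\,v_i(l)}{u(j)\,u(l)}$$

has mean $\|U^\top v_i\|^2$ and second moment at most $\|U\|^4\le k$. So Lemma 4.1 applies with $\nu=O(k)$, after $O(nk)$ preprocessing.

Modify the step of Algorithm 1 as follows, where $(v,y)$ is the selected example and $g\in\mathbb R^k$ is Gaussian. Let $U_{t+1}$ be the projection onto $\mathcal U$ of

$$\begin{cases}U_t-\dfrac\epsilon{16}\,y\,vv^\top U_t&\text{with probability }1-\epsilon,\\[2mm] U_t+\dfrac{\sqrt{\epsilon/8}}{32k}\,vg^\top&\text{with probability }\epsilon.\end{cases}$$

Define good points, $\Phi$ and $Z=U_*-U$ as in the proof of Theorem 3.1, with $U_*$ optimal for (7). If $U=U_t$ is not good, then as in (2),

$$\frac\epsilon4\le-y\Big(2\,(U^\top v)^\top(Z^\top v)+\|Z^\top v\|^2\Big).$$

Suppose first that $\|Z^\top v\|^2\le\epsilon/8$. Then $D=-y\,vv^\top U$ satisfies $Z\circ D\ge\epsilon/16$ and $\|D\|\le1$. So a step of the first kind lowers $\Phi$ by at least $\epsilon^2/256$. Such a step is taken with probability $1-\epsilon\ge e^{-2\epsilon}$.

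Suppose instead that $\|Z^\top v\|^2>\epsilon/8$. With probability at least $1/8$ we have both $Z\circ(vg^\top)\ge\sqrt{\epsilon/8}$ and $\|g\|^2\le32k$. A step of the second kind then lowers $\Phi$ by at least $\epsilon/(256k)$. Altogether this happens with probability at least $\epsilon/8$.

In both cases the hypothesis of Lemma 4.2 holds with $\kappa=512(k/\epsilon)\ln(8/\epsilon)$ and $\gamma_0=\epsilon^2/(256k)$, where the past includes the selected example. Since $\Phi(0)\le\sqrt k$, a run of $\lfloor\sqrt k/\gamma_0\rfloor+1$ steps records a good point with probability at least $e^{-\kappa\sqrt k}$. Make $\lceil3e^{\kappa\sqrt k}\rceil$ runs, choose $\delta$ so that all calls to Select succeed with probability $0.9$, and return the point with the best estimate. Each step takes time $(m+n)\,\mathrm{poly}(k/\epsilon)$. $\square$

## 7 Conclusions

We have determined, up to constant factors, the ranks at which a Frobenius-normalized SDP can be approximated in sublinear time. From rank $Ck^*$ upward the rank constraint is essentially free. Below $ck^*$ the number of entries needed is $2^{\Theta(k/\epsilon^2)}(m+n^2)$, until this reaches the size of the input.

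Some questions remain. Our bounds locate the threshold only within a constant factor. In the middle regime they settle the number of entries read, but not the running time. We also do not know whether the exponent in Theorem 6.1 is optimal.
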